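# On tests of uniformity on the hypersphere that are omnibus in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study omnibus testing of uniformity on the unit sphere of $\mathbb R^d$ when $d$ varies with the sample size $n$. A sequence of alternatives is called separated if the slightly perturbed inner products of a bounded number of observations distinguish it from uniformity. We give a test, based on projections along random chords, that has finite-sample level and is consistent against all separated sequences, however fast $d$ grows. Sobolev tests can be far less efficient. For every $A$ and all large $d$, we construct a bounded density that the chord test detects with $d^{1/A}$ observations. Against it, every test that thresholds a sum over pairwise angles has asymptotically trivial power with up to $d^A$ observations, whatever its kernel and critical value. Finally, the smooth maximum test can be tuned to be consistent against all separated sequences if and only if $\log d=o(\log n)$.

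## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a distribution $P$ on $\mathbb S^{d-1}$, $d\ge2$, and let $\nu$ be the uniform distribution. Most tests of $\mathcal H_0:P=\nu$ belong to the Sobolev class of Giné (1975), whose statistics add up a kernel over the pairwise angles. Fernández-de-Marcos and García-Portugués (2023) introduced the smooth maximum and Poisson kernel tests, showed that they are omnibus for each fixed $d$, and proposed oracle and cross-validated choices of their tuning parameters. Their result leaves open whether omnibusness survives in high dimension, and whether tuning can preserve it.

High-dimensional power theory mostly concerns particular models. Examples are Cutting et al. (2017) for the Rayleigh test, Ebner et al. (2025) for Sobolev tests, and Pham (2026) for the packing test of Cai et al. (2013). For two-sample problems, Yan and Zhang (2023) related the moments that a kernel test sees to the growth of the dimension.

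The closest work is Jiang and Pham (2025). They showed that the law of one inner product characterizes $\nu$. They also gave a test that is consistent, in any dimension, when the Kolmogorov distance between this law and its null version is of larger order than $1/n$. We show that this characterization is not stable as $d$ grows, and we give one that is.

The paper has three main results.

1. **A dimension-free omnibus test.** Projections along random chords control every test based on the perturbed inner products of $k$ observations, with constants free of $d$ (Theorem 1). The resulting test has the optimal worst-case sample size, up to a constant factor in the exponent.
2. **A limitation of the whole Sobolev class.** Sums over pairs can require $d^A$ observations where the chord test requires $d^{1/A}$, for any $A$ (Theorem 3). This holds even when the kernel is chosen with knowledge of the alternative.
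3. **A sharp threshold.** The smooth maximum test can be tuned to be omnibus, in the sense of Definition 1, exactly when $\log d=o(\log n)$ (Theorem 4).

Several ingredients are borrowed. Kolmogorov–Smirnov tests along uniformly random directions are due to Cuesta-Albertos et al. (2009). Directions through two observations are used for outlier detection by Hubert et al. (2005). The role of four points parallels that of four-cycles in quasirandom graphs (Chung et al., 1989). Our alternatives are built from polynomial phases, which are classical in coding theory; see Kuperberg (2006) for the use of codes to match moments.

Section 2 defines the tests and Section 3 states the results. The proofs are in Appendix A.

## 2 Test statistics

### 2.1 Common framework

Write $\langle x,y\rangle:=\sqrt d\;x\cdot y$ and $Z_{ij}:=\langle X_i,X_j\rangle$. Under $\mathcal H_0$, the $Z_{ij}$, $i<j$, are pairwise independent. Their common law $F_d$ has density $g_d(z)\propto(1-z^2/d)_+^{(d-3)/2}$ and variance one. Its moments $m_j$ lie between zero and those of $\mathcal N(0,1)$.

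A *pairwise statistic* is
$$T_n(\psi):=\sum_{i<j}\psi(Z_{ij}),$$
where $\psi$ is any real measurable function. Up to an affine map, every Sobolev statistic is pairwise. The *smooth maximum test* with parameter $\kappa>0$ rejects when $\sum_{i<j}\exp(\kappa X_i\cdot X_j)$ exceeds its null upper $\alpha$-quantile.

When $d$ varies, the notion of a fixed alternative needs a replacement. Tests invariant under orthogonal maps depend only on inner products, which suggests the following.

**Definition 1 (Separation and omnibusness).** Let $k\ge2$ and $0<\eta\le1$, and let the $W_{ij}$ be independent standard normal variables. Denote by $\delta_{k,\eta}(P)$ the total variation distance between the laws of $(Z_{ij}+\eta W_{ij})_{i<j\le k}$ under $P$ and under $\nu$.

A sequence $P_n$ on $\mathbb S^{d_n-1}$ is *separated* if $\liminf_n\delta_{k,\eta}(P_n)>0$ for some $k$ and $\eta$. A test is *omnibus along* $(d_n)$ if, at every level $\alpha\in(0,1)$, its power tends to one against every separated sequence.

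Thus $\delta_{k,\eta}(P)$ is the largest difference between power and size among tests based on the perturbed inner products of $k$ observations, including tests designed for $P$. In fixed dimension, separation means staying away from $\nu$ in the weak topology. The perturbation is needed to exclude alternatives such as arbitrarily fine grids on the circle.

### 2.2 The chord test

For $v\ne0$, let $\mathrm{KS}_P(v)$ be the Kolmogorov distance between $F_d$ and the law of $\langle X,v/\|v\|\rangle$, $X\sim P$. Put $\mathrm{KS}_P(0):=0$. The *chord discrepancy* is
$$\Delta(P):=\iint \mathrm{KS}_P(x-y)\,d\bar P(x)\,d\bar P(y),\qquad \bar P:=(P+\nu)/2 .$$

**Definition 2 (Chord test).** Let $n\ge4$ and $m:=\lfloor n/4\rfloor$.

1. For each $i\le 2m$, toss a fair coin to let $Y_i$ be either $X_i$ or a simulated uniform point.
2. Let $\hat P$ be the empirical measure of $X_{2m+1},\dots,X_n$, and compute $C_n:=\max_{l\le m}\mathrm{KS}_{\hat P}(Y_{2l-1}-Y_{2l})$.
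3. Return the $p$-value $p_n:=\min\{1,\,2m\exp(-2(n-2m)C_n^2)\}$.

## 3 Theoretical properties

### 3.1 Omnibusness in every dimension

The first result is a Cramér–Wold inequality in which the dimension does not appear.

**Theorem 1 (Chords control all inner products).** For all $d\ge2$, $k\ge2$, $0<\eta\le1$, and all $P$,
$$\delta_{k,\eta}(P)^4\le 62\,k^5\,(2/\eta)^{k+1}\,\Delta(P).$$

**Corollary 1 (Level and power).** Under $\mathcal H_0$, $\mathbb P[p_n\le\alpha]\le\alpha$. Under $P$, with $\Delta=\Delta(P)$,
$$\mathbb P\big[p_n\le ne^{-n\Delta^2/16}\big]\ge1-3e^{-n\Delta^2/16}.$$
Hence the chord test is omnibus along every sequence $(d_n)$.

For $\eta\le1/8$, it follows that $\eta^{-Ck}$ observations give power $0.95$ at level $0.05$ whenever $\delta_{k,\eta}(P)\ge1/3$, where $C$ is universal. No test can do with an exponent of smaller order than $k$.

**Proposition 1 (Optimality).** Suppose that $M:=\lfloor\frac12(4\eta)^{-(k-1)/2}\rfloor\ge1$ and that $d\ge d_0(k,\eta)$. Every level-$\alpha$ test based on $n$ observations has power at most $\alpha+n^2/(2M)$ against some $P$ with $\delta_{k,\eta}(P)\ge1/3$.

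Four observations decide whether a sequence is separated, and three do not.

**Proposition 2 (Four points).** Fix $\eta\in(0,1]$.

(i) Along any $(d_n)$, $\Delta(P_n)\to0$ if and only if $\delta_{4,\eta}(P_n)\to0$.

(ii) There are $(d_n)$ and $(P_n)$ with $\delta_{3,\eta}(P_n)\to0$ and $\liminf_n\delta_{4,\eta}(P_n)>0$.

### 3.2 Limitations of Sobolev tests

One might hope to project along the observations themselves rather than along chords. This can lose almost all the signal.

**Theorem 2 (Observations versus chords).** For every integer $B\ge1$ and all large $d$, there is a distribution $Q$ on $\mathbb S^{d-1}$ with bounded density such that, for independent $Y,Y'\sim Q$,
$$\mathbb E\,d_{\rm TV}\big(\mathrm{Law}(\langle Y,Y'\rangle\mid Y),F_d\big)\le d^{-B},\qquad \mathbb E\,\mathrm{KS}_Q(Y-Y')\ge d^{-1/B}.$$

Here and below, the bound on a density may depend on $d$.

**Theorem 3 (Failure of all pairwise statistics).** For every integer $A\ge1$, there are distributions $P_d$ with bounded densities such that, as $d\to\infty$:

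(i) The chord test has power tending to one against $P_d$ whenever $n\ge d^{1/A}$.

(ii) With the middle supremum taken over all real measurable kernels,
$$\sup_{2\le n\le d^A}\ \sup_{\psi}\ \sup_{c\in\mathbb R}\ \big|\mathbb P_{P_d}[T_n(\psi)>c]-\mathbb P_{\nu}[T_n(\psi)>c]\big|\to0 .$$

Part (ii) covers oracle tuning, exact calibration, two-sided tests, and, through indicator kernels, the packing test. By conditioning, it also covers kernels selected on a separate subsample. It therefore applies to each of the $K$ tests that form the $K$-fold procedure of Fernández-de-Marcos and García-Portugués (2023), for any parameter grid.

### 3.3 The threshold for the smooth maximum

**Theorem 4 (Sharp dimension threshold).**

(i) If $\log d_n=o(\log n)$ and $u>0$ is fixed, the smooth maximum test with $\kappa_n=u\sqrt{d_n}$ is omnibus along $(d_n)$.

(ii) For every integer $A\ge1$, there are distributions $P_d$ with bounded densities and $\liminf_d\delta_{2,1}(P_d)>0$ such that the following holds. If $n\to\infty$ with $n\le d^A$, the power of the level-$\alpha$ smooth maximum test against $P_d$ is at most $\alpha+o(1)$, uniformly in $\kappa>0$.

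Consequently, some choice of $(\kappa_n)$ makes the test omnibus along $(d_n)$ if and only if $\log d_n=o(\log n)$.

**Remark 1 (Scope).** The alternatives of Theorem 3 approach uniformity slowly and are not separated. We do not determine whether the threshold of Theorem 4 holds for the whole Sobolev class. Theorem 3 also makes no claim about a supremum of many pairwise statistics computed from the same observations, such as the statistic of Jiang and Pham (2025). Their population distance is, however, at most $d^{-4A-1}$ at $P_d$. All our guarantees are worst-case, and we do not claim that the chord test is efficient against local parametric alternatives.

## A Proofs

Primes on random variables denote independent copies, and $N:=\binom n2$. We write $\varphi_P(v):=\int e^{\mathrm i\langle x,v\rangle}dP(x)$. Two auxiliary lemmas are stated and proved at the end.

Two elementary facts are used repeatedly. First,
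$$|\varphi_P(v)-\varphi_\nu(v)|\le(6+2\|v\|)\,\mathrm{KS}_P(v)^{1/2}.\tag{1}$$
To see this, let $s=\mathrm{KS}_P(v)>0$ and integrate by parts on $(-s^{-1/2},s^{-1/2}]$. This interval contributes at most $2s+2\|v\|\sqrt s$. Outside it, the two projected laws have masses at most $s$ and $3s$.

Second, let $M_j(P):=d^{j/4}\int x^{\otimes j}dP$. Invariance gives $M_j(P)\cdot M_j(\nu)=m_j$, so
$$V_j(P):=\mathbb E_PZ_{12}^j-m_j=\|M_j(P)-M_j(\nu)\|^2\ge0.\tag{2}$$

### Proof of Theorem 1

Change the laws of the $k$ points from $\nu$ to $P$, one at a time. At step $i$, condition on the other $r=k-1$ points $Y_1,\dots,Y_r$. Let $q_P$ and $q_\nu$ be the densities of $(\langle X,Y_j\rangle+\eta W_j)_{j\le r}$ for $X\sim P$ and $X\sim\nu$. Put $h=q_P-q_\nu$.

The density $q_\nu$ is sub-Gaussian with covariance proxy $\Sigma=(Y_j\cdot Y_l)_{j,l}+\eta^2I$. Hadamard's inequality gives $\det\Sigma\le2^r$. For $w(z)=\exp(z^\top\Sigma^{-1}z/4)$, we therefore have $\int q_\nu w\le2^{r/2}$ and $\|1/w\|_2^2\le(4\pi)^{r/2}$.

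Since $d_{\rm TV}(q_P,q_\nu)=\int(-h)_+\le\int\sqrt{q_\nu|h|}$, two applications of the Cauchy–Schwarz inequality give
$$d_{\rm TV}(q_P,q_\nu)^4\le2^r(4\pi)^{r/2}\|h\|_2^2=(2/\eta)^r\iint\prod_{j\le r}e^{-\langle x-y,Y_j\rangle^2/(4\eta^2)}\,dH(x)\,dH(y),$$
where $H=P-\nu$.

Let $\Phi_P(v)=\int e^{-\langle v,y\rangle^2/(4\eta^2)}dP(y)$. The mean of the product over the $Y_j$ is $(\Phi_P^{i-1}\Phi_\nu^{k-i})(x-y)$. We have $|\Phi_P-\Phi_\nu|\le2\,\mathrm{KS}_P$ and $|H|\le2\bar P$. Replacing this mean by $\Phi_\nu^r(x-y)$ thus changes the double integral by at most $8r\Delta(P)$.

Next let $V=\sum_{j\le r}t_jU_j$, with independent $t_j\sim\mathcal N(0,1/(2\eta^2))$ and $U_j\sim\nu$. Its direction is uniform and independent of its norm, and $\mathbb E\|V\|^2=r/(2\eta^2)$. Also $\int\mathrm{KS}_P\,d\nu\le4\Delta(P)$, because both ends of a chord are uniform with probability $1/4$. By (1),
$$\iint\Phi_\nu^r(x-y)\,dH\,dH=\mathbb E|\varphi_P(V)-\varphi_\nu(V)|^2\le160\Big(1+\frac r{2\eta^2}\Big)\Delta(P).$$
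Hence $\mathbb E\,d_{\rm TV}(q_P,q_\nu)^4\le248\,k\,\eta^{-2}(2/\eta)^{k-1}\Delta(P)$ at each step. Jensen's inequality and summation over the $k$ steps finish the proof. ∎

### Proof of Corollary 1

The empirical distribution function of $n'$ observations deviates uniformly from its mean by more than $s$ with probability at most $2e^{-2n's^2}$ (Massart, 1990). Conditioning on the chords and using a union bound gives the level.

Each chord has $\mathrm{KS}_P\ge\Delta/2$ with probability at least $\Delta/2$. As $m\ge n/8$, such a chord exists except with probability $e^{-n\Delta/16}$. As $n-2m\ge n/2$, we then have $C_n\ge\Delta/4$ except with probability $2e^{-n\Delta^2/16}$. The last claim follows from Theorem 1. ∎

### Proof of Proposition 1

Let $P$ be supported on at most $M$ points, and put $e_0=\binom k2$. With probability at least $3/4$, the perturbed array lies in one of $M^k$ fixed balls of radius $2\eta\sqrt{e_0}$.

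Under $\nu$, the array converges in total variation to $\mathcal N(0,(1+\eta^2)I)$ as $d\to\infty$. This limit gives each ball mass at most $(2\sqrt e\,\eta)^{e_0}\le(4\eta)^{e_0}$, and their union mass at most $2^{-k}$. So $\delta_{k,\eta}(P)\ge1/3$ for large $d$, uniformly in such $P$.

Now let $P$ be the empirical measure of $M$ independent uniform points. Given that no atom is drawn twice, a sample from this random $P$ has law $\nu^{\otimes n}$. The average power is therefore at most $\alpha+n^2/(2M)$. ∎

### Proof of Proposition 2

*Proof of (i).* One direction is Theorem 1. Suppose that $\delta_{4,\eta}(P_n)\to0$, and pass to a subsequence on which $d_n$ is constant or diverges. Dividing characteristic functions shows that the unperturbed arrays have the same weak limit under $P_n$ and $\nu$.

If $d_n$ is constant, (2) gives $P_n\to\nu$ weakly. Then $\mathrm{KS}_{P_n}\to0$ uniformly, by compactness and the continuity of $F_d$.

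If $d_n\to\infty$, the six inner products are asymptotically independent and standard normal. This remains true when some of the four points are replaced by uniform ones, since the retained points are asymptotically orthonormal. For $Y,Y'\sim\bar P_n$, expanding the square gives
$$\mathbb E|\varphi_{P_n}(s(Y-Y'))-e^{-s^2}|^2\to0\quad\text{for every }s .$$
Also $\|Y-Y'\|\to\sqrt2$ in probability. So $\mathrm{KS}_{P_n}(Y-Y')\to0$ in probability.

*Proof of (ii).* Take independent fair signs $s_i,s_i'$, $i\le n$, and put $w_{ij}=(s_is_j-s_i's_j')/2$. Given the signs, draw independent $\xi_{ij}=\xi_{ji}$ with density $1+w_{ij}\operatorname{sign}z$ with respect to $\mathcal N(0,1)$. Set $\xi_{ii}=0$.

Since $\mathbb Ew_{12}=\mathbb Ew_{12}w_{13}=\mathbb Ew_{12}w_{23}w_{31}=0$, the array on three indices has independent standard normal entries. The array on four indices does not, since $\mathbb Ew_{12}w_{23}w_{34}w_{41}=1/8$.

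Averages of bounded functions over quadruples have variance $O(1/n)$. We can therefore fix realizations whose randomly sampled subarrays converge weakly to these laws. For large enough $d_n$, the matrix $I+\xi/\sqrt{d_n}$ is the Gram matrix of $n$ unit vectors in $\mathbb R^{d_n}$. Let $P_n$ be uniform on them. ∎

### Proof of Theorem 2

The construction plants two latent classes whose inner products differ in one high moment. It then cancels the conditional moments of the inner product by successive corrections.

Set
$$L=2B+3,\qquad k_0=16L(L+1),\qquad\gamma=\frac1{B(4k_0+5)}.$$
Choose a prime $p\in[d^{1-2\gamma},2d^{1-2\gamma}]$, and put $a=\sqrt{p/d}\asymp d^{-\gamma}$. An even integer $D>k_0$, depending only on $B$, is fixed in Step 4. All constants may depend on $B$.

Write $\xi\prec\varepsilon$, or $\xi=O_\prec(\varepsilon)$, if $\|\xi\|_{L^s}\le d^{o(1)}\varepsilon$ for every fixed $s$. Such bounds are preserved by sums, products, conditional expectations, and maxima of polynomially many variables that satisfy them uniformly. A quantity is *negligible* if it is smaller than every power of $1/d$.

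**Step 1: Blocks.** We build a vector $G\in\mathbb R^d$ from a bounded number of *blocks*. Each block has an even order $k$ and a sign, and uses the corresponding pair $(\mathcal X,\mathcal F)$ of Lemma 1. It occupies one complex coordinate for each $x\in\mathcal X$, namely
$$G_x=R_x\exp\{\mathrm i(2\pi f(x)/p+\omega_x)\}.$$
The $R_x$ are independent norms of planar standard normal vectors, and $f$ is uniform on $\mathcal F$, independently between blocks. The $\omega_x$ are conditionally independent with density $(1+2t\cos\omega)/(2\pi)$. We call $t\in[0,1/2]$ the *amplitude* of the block. Amplitude zero gives independent uniform phases.

The remaining $d'=d-O(p)$ coordinates of $G$ are standard normal. Let $Q$ be the law of $Y=\pm G/\|G\|$, with an independent fair sign.

The amplitude of a block may depend on its *seed*. This consists of a fair class label $\sigma\in\{-1,1\}$, all the $R_x$, the norm $\|G\|$, and the $\omega_x$ of earlier blocks. The phases have bounded conditional density, so $Q$ has a bounded density.

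Amplitudes are rounded to multiples of $1/d$, and we realize $\omega_x=\omega_x(t)$ with an independent family for each value of $t$. Bounds $\prec$ that are uniform over fixed amplitudes then hold for random amplitudes.

Let $Z=\langle G/\|G\|,G'/\|G'\|\rangle$. A *collision* occurs if $f-f'$ is constant in some block. All orders will be at least $8L(L+1)$, so collisions have probability $O(d^{-B-1})$.

In Steps 2–4 we condition on no collision. The differences $f-f'$ are then uniform on the nonconstant elements of their spaces, independently of $G$ and of both seeds. We have
$$Z=\varrho\sum_{\text{blocks}}S+\varsigma W,\qquad S=\sum_{x\in\mathcal X}w_x\cos(\alpha_x+\omega_x-\omega_x'),\tag{3}$$
where $w_x=R_xR_x'/\sqrt p$, $\alpha_x=2\pi(f-f')(x)/p$, and $\varrho=\sqrt{pd}/(\|G\|\|G'\|)$. The term $\varsigma W$ comes from the normal coordinates, with $W\sim F_{d'}$ independent of the other terms. Concentration of independent sums and Weil's bound (8) give
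$$S\prec1,\qquad\varrho/a-1\prec d^{-1/2},\qquad\varsigma^2-1\prec a^2.\tag{4}$$

**Step 2: The effect of one block.** Switch on the blocks of $G'$ in order, keeping the later amplitudes at zero. With $\mathrm{He}_j$ the monic Hermite polynomials, define at each stage
$$h_j=a^{-j}\Big(\mathbb E[\mathrm{He}_j(Z)\mid\text{all variables defining }G]-\int \mathrm{He}_j\,dF_d\Big).$$
Initially $h_j=0$. At each stage, $h_j$ is a function of the seed of the next block.

Consider switching on a block of order $k\ge8L(L+1)$. Suppose that its amplitudes in $G$ and $G'$ satisfy $t,t'\le\tau$, where $\tau\asymp\varepsilon^{1/(2k)}$ and $p^{-L}\le\varepsilon=o(1)$. Let $\mathcal G$ be generated by the variables defining $G$ and by the seed of this block in $G'$. We claim that, for $j\le D$, the quantity $a^{-j}\mathbb E[\mathrm{He}_j(Z)\mid\mathcal G]$ changes by
$$\begin{cases}O_\prec(p^{-L}),&j\le k-2L-2,\\ O_\prec(\varepsilon p^{-1/4}),&j<k,\\ c^\pm_k(tt')^k+O_\prec(\varepsilon p^{-1/4}),&j=k,\\ O_\prec(\varepsilon),&j>k.\end{cases}\tag{5}$$
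Here $c_k^\pm=k!(\pi/2)^k\beta(k)$, with $\beta$ from Lemma 1. It has the sign of the block, and $|c_k^\pm|\asymp1$.

Let $\mu_l$ be the change in $\mathbb E[S^l\mid\mathcal G]$. Integrating over the $\omega_x'$ gives, in terms of modified Bessel functions,
$$\sum_l\mu_l\frac{z^l}{l!}=\prod_xI_0(zw_x)\sum_{i\ge1}t'^{\,i}E_i(z),\qquad E_i(z)=\mathbb E_{f-f'}\,e_i\big((J(zw_x)\cos(\alpha_x+\omega_x))_x\big).$$
Here $e_i$ is the elementary symmetric polynomial and $J(y)=2I_1(y)/I_0(y)=y+O(y^3)$. The product has constant term one and Taylor coefficients $\prec1$. The function $E_i$ vanishes to order $i$ at zero.

Outside an event of negligible probability, $\max_xw_x\le1$, and $E_i$ is then analytic on $|z|\le1$. For $|z|=1$, apply Lemma 2 with $b_x=\sqrt p\,J(zw_x)1\{w_x\le1\}$, whose mean is $z\pi/2+O(1/p)$. The lower bound on $k$ gives
$$\tau^{-(4L+3)}=O(p^{1/4}),\qquad p^{-k/4}\le\varepsilon p^{-1/4}.$$
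We obtain the following estimates.

- For $i\le k-2L-2$, Lemma 2(ii) gives $t'^{\,i}E_i\prec p^{-L-1}$.
- For $k-2L-2<i<k$, Lemma 2(i) and $\beta(i)=O(p^{-1/2})$ give $t'^{\,i}E_i\prec\tau^{2i-1}p^{-1/2}+p^{-k/4}\prec\varepsilon p^{-1/4}$.
- For $i=k$, Lemma 2(i) gives $t'^{\,k}E_k=\beta(k)(z\pi tt'/2)^k+O_\prec(\varepsilon p^{-1/4})$.
- For $k<i\le D$, it gives $t'^{\,i}E_i\prec\varepsilon$.

Cauchy's formula now shows that $\mu_j$ obeys (5).

Write $Z=Z^\circ+\varrho S$. The two terms are independent given $\mathcal G$, so the change in the claim equals
$$\sum_{l=1}^j\binom jl\,a^{l-j}\,\mathbb E[\mathrm{He}_{j-l}(Z^\circ)\mid\mathcal G]\,(\varrho/a)^l\mu_l .$$
It remains to check that $\mathbb E[\mathrm{He}_i(Z^\circ)\mid\mathcal G]\prec a^i$.

The derivative $y(z)$ of $\log\mathbb Ee^{zW}$ satisfies $y'+y^2+(d'-1)y/z=d'$. Comparing coefficients shows that the cumulant of $W$ of order $2l\ge4$ is $O(d^{1-l})=O(a^{2l})$. By (3) and (4), the coefficient of $z^i$ in $\log\mathbb E_We^{zZ^\circ-z^2/2}$ is then $\prec a^i$. The same holds after exponentiation, which proves (5).

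**Step 3: Signal and corrections.** Put $\varepsilon_s=ap^{-s/4}$ and $k_s=k_0-s(2L+2)$.

Begin with three blocks of order $k_0$. Two are positive, with amplitudes $t_+1\{\sigma=1\}$ and $t_+1\{\sigma=-1\}$, where $c_{k_0}^+t_+^{2k_0}=2\varepsilon_0$. The third is negative, with constant amplitude $t_-$ given by $c_{k_0}^-t_-^{2k_0}=-\varepsilon_0$. Here and below, rounding is absorbed in the error terms of (5).

The three leading terms in (5) add up to $\varepsilon_0\sigma\sigma'$, which has conditional mean zero. So $h_j\prec\varepsilon_1$ for $j\le k_0$, and $h_j\prec\varepsilon_0$ for $j\le D$.

Now perform sweeps $s=0,\dots,4L-4$. Sweep $0$ treats the even orders from $k_0+2$ to $D$, in increasing order. Sweep $s\ge1$ treats those from $k_s$ to $D$. All these orders are at least $8L(L+1)$. When sweep $s$ reaches order $k$, we maintain
$$h_j\prec\varepsilon_{s+1}\ \text{ for even }j<k,\qquad h_j\prec\varepsilon_s\ \text{ for even }j\le D.$$
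At the start of sweep $s\ge1$, the second bound comes from the previous sweep. The first comes from the first line of (5), since all earlier blocks have order at least $k_{s-1}$ and $p^{-L}\le\varepsilon_{s+1}$.

To treat order $k$, choose $\varepsilon=d^{o(1)}\varepsilon_s\ge\varepsilon_s$ such that $\mathbb P[|h_k|>\varepsilon]$ is negligible. Let $\hat h$ be $h_k$ clipped to $[-\varepsilon,\varepsilon]$. Add a negative and a positive block of order $k$, with amplitudes given by
$$c_k^-t_-^{2k}=-2\varepsilon,\qquad t_+^k=\frac{2\varepsilon-\hat h}{\{c_k^+\,\mathbb E(2\varepsilon-\hat h)\}^{1/2}}.$$
Both amplitudes are $\asymp\varepsilon^{1/(2k)}$. After averaging over the seed of $G'$, their leading terms add up to $-\hat h$. By (5), we now have $h_k\prec\varepsilon_{s+1}$, and the other bounds persist.

After the last sweep,
$$h_j\prec p^{1-L}\le d^{-B-1}\quad\text{for all even }j\le D.\tag{6}$$
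Every correcting block contributes $O_\prec(\varepsilon_1)$ at order $k_0$. Multiplying the changes (5) by $\sigma\sigma'$ and summing them therefore gives
$$\mathbb E[\sigma\sigma'\,\mathrm{He}_{k_0}(Z)]=(1+o(1))\,a^{k_0+1}.\tag{7}$$

**Step 4: From moments to total variation.** Write (3) as $Z=\mu+\varsigma W$. By (4), both $|\mu|$ and $|\varsigma-1|$ are at most $\sqrt a$, outside an event of negligible probability. For such values and $|z|\le\log d$, expand the logarithm of
$$\frac{g_{d'}((z-\mu)/\varsigma)}{\varsigma\,g_d(z)}.$$
Up to an error $O(d^{-B-1})$, it is a polynomial of degree at most $2B+4$ with coefficients $O(\sqrt a)$. Expanding the exponential shows that the ratio itself is a polynomial up to the same error. Its coefficients are bounded and its degree depends only on $B$. Choose $D$ to be at least this degree.

Average over $G'$ and the global signs. On $|z|\le\log d$, the conditional law of $\langle Y,Y'\rangle$ has density $g_d(1+\Pi+O(d^{-B-1}))$ with $\deg\Pi\le D$, apart from a part of negligible expected mass. The mass outside this interval is also negligible. These parts contribute negligibly to moments, since $|Z|\le\sqrt d$.

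Odd moments vanish by symmetry. So (6) gives $\int z^j\Pi\,dF_d\prec d^{-B-1}$ for $0\le j\le D$. The moment matrix of $F_d$ converges to the invertible Gaussian one, so the coefficients of $\Pi$ are $\prec d^{-B-1}$. Adding the collision probability and using the convexity of total variation proves the first assertion.

**Step 5: Chords.** The same expansion shows that the signed measure $\mathbb E[\sigma\sigma';\langle Y,Y'\rangle\in\cdot\,]$ is within $O(d^{-B-1})$ of $\tilde\Pi\,dF_d$ in total variation, for a polynomial $\tilde\Pi$ of degree at most $D$. By (7), some coefficient of $\tilde\Pi$ has size at least $ca^{k_0+1}$.

On polynomials of degree at most $D$, the norms $\sup_{0\le s\le1}|\int e^{\mathrm isz}\tilde\Pi\,dF_d|$ converge to the corresponding Gaussian norm. Hence, for some $s\in[0,1]$,
$$|\mathbb E\,\sigma\sigma'e^{\mathrm is\langle Y,Y'\rangle}|\ge ca^{k_0+1}.$$
The Cauchy–Schwarz inequality then gives
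$$\mathbb E[\sigma\sigma'\varphi_Q(s(Y-Y'))]=\int\big|\mathbb E\,\sigma e^{\mathrm is\langle x,Y\rangle}\big|^2dQ(x)\ge ca^{2k_0+2}.$$

In contrast, $\mathbb E[\sigma\sigma'\varphi_\nu(s(Y-Y'))]=O(d^{-1/2})$. Indeed, $\varphi_\nu$ is radial and $1$-Lipschitz, $\mathbb E\sigma\sigma'=0$, and the first assertion gives $\mathbb E|\|Y-Y'\|-\sqrt2|=O(d^{-1/2})$.

Since $a^{2k_0+2}\gg d^{-1/2}$, inequality (1) yields $\mathbb E\,\mathrm{KS}_Q(Y-Y')\ge ca^{4k_0+4}$. This is at least $d^{-1/B}$ for large $d$. ∎

### Proof of Theorem 3

Take $Q$ from Theorem 2 with $B=4A+1$. Let $P_d=(1-\theta)\nu+\theta Q$, where $\theta=1/\log d$. Since $\mathrm{KS}_{P_d}=\theta\,\mathrm{KS}_Q$, we have $\Delta(P_d)\ge\theta^3d^{-1/B}/4$. Corollary 1 gives (i).

For (ii), fix arbitrary sequences $n\le d^A$, $\psi$, and $c$. Obtain a $P_d$-sample $X$ from a uniform sample $U$ by replacing each point, with probability $\theta$, by a draw from $Q$. Denote the two statistics by $T^X$ and $T^U$. If $n$ is bounded, the samples agree with probability tending to one. We may thus assume that $n\to\infty$.

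Shift $\psi$ so that $\xi=\psi(Z)$, $Z\sim F_d$, has median zero. Fix $\lambda>1$, and define $\rho>0$ by
$$N\,\mathbb E\min\{(\xi-\xi')^2/\rho^2,1\}=\lambda .$$
If $N\mathbb P[\xi\ne\xi']\le\lambda$, set $\rho=0$ instead. In both cases, symmetrization gives
$$N\mathbb P[|\xi|>\rho]\le2\lambda,\qquad N\mathbb E[\xi^2;|\xi|\le\rho]\le2\lambda\rho^2.$$

**The two statistics are close.** Only pairs that contain a replaced point contribute to $T^X-T^U$. Their expected number is at most $2\theta N$. With probability $1-o(1)$, all of them have $|\psi|\le\rho$ in both samples. This settles the case $\rho=0$.

For $\rho>0$, let $\tilde\psi$ be $\psi1\{|\psi|\le\rho\}$ minus its null mean, so that $|\tilde\psi|\le2\rho$. Put $h(x)=\int\tilde\psi(\langle x,y\rangle)\,dQ(y)$. Theorem 2 gives $\int h^2dQ\le8\rho^2d^{-B}$.

The same bound holds for $\int h^2d\nu$. This integral is the mean of a function of $\langle Y,Y'\rangle$ that is bounded by $4\rho^2$ and has null mean zero.

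Given the set of replaced points, the product of $\tilde\psi$ over two distinct pairs therefore has mean at most $8\rho^2d^{-B}$ in absolute value. In either sample, the sum of $\tilde\psi$ over the affected pairs has second moment $O(\theta\lambda+N^2d^{-B})\rho^2=o(\rho^2)$. Hence $\mathbb P[|T^X-T^U|>\rho]\to0$.

**The null statistic is not concentrated at scale $\rho$.** We use the differential equation method of Tikhomirov (1980). Fix $|t|\le1/\rho$. Reduce $t\psi$ modulo $2\pi$ to $(-\pi,\pi]$, and center the result to obtain a kernel $\zeta$. Its null variance $v^2$ satisfies $Nv^2=O(\lambda)$.

Let $\Sigma=\sum_{i<j}\zeta_{ij}$ be computed from $U$. For $s\in[0,1]$, put $g(s)=\mathbb Ee^{\mathrm is\Sigma}$ and $m(s)=\mathbb E\zeta_{12}e^{\mathrm is\zeta_{12}}$. Then $|m(s)|\le v^2$ and
$$g'(s)=\mathrm iN\,\mathbb E\big[\zeta_{12}e^{\mathrm is\zeta_{12}}\,e^{\mathrm is(\Sigma-\zeta_{12})}\big].$$

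The kernel $\zeta e^{\mathrm is\zeta}-m(s)$ annihilates constants and has Hilbert–Schmidt norm at most $v$. It acts as a scalar on each space of spherical harmonics, and the nonconstant spaces have dimension at least $d$. Its operator norm is thus at most $v/\sqrt d$.

Given $U_3,\dots,U_n$, the factor $e^{\mathrm is(\Sigma-\zeta_{12})}$ is a unimodular constant times $b(U_1)b(U_2)$, where $b(x)=\exp\{\mathrm is\sum_{j\ge3}\zeta(\langle x,U_j\rangle)\}$. Moreover $\mathbb E\|b-1\|_{L^2(\nu)}^2\le nv^2$. It follows that
$$g'(s)=\mathrm iNm(s)g(s)+O\big(Nv^3+Nnv^3/\sqrt d\big)=\mathrm iNm(s)g(s)+o(1).$$
Solving this equation gives $g(1)=\exp\{N\mathbb E(e^{\mathrm i\zeta_{12}}-1)\}+o(1)$. Since $\operatorname{Re}\mathbb Ee^{\mathrm i\zeta_{12}}\le(1+|\mathbb Ee^{\mathrm it\xi}|^2)/2$, we get, uniformly in $t$,
$$|\mathbb Ee^{\mathrm itT^U}|=|g(1)|\le\exp\{-\tfrac N2\,\mathbb E(1-\cos t(\xi-\xi'))\}+o(1).$$

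By the definition of $\rho$, the exponent is an average over $x\ne0$ of
$$-\frac\lambda2\,\frac{1-\cos tx}{\min\{x^2/\rho^2,1\}}.$$
For each $x$, the exponential of this function has integral at most $C/(\rho\sqrt\lambda)$ over $|t|\le1/\rho$. Jensen's inequality and the concentration inequality of Esseen (1968) give
$$\mathbb P[|T^U-c|\le\rho]\le C\rho\int_{|t|\le1/\rho}|\mathbb Ee^{\mathrm itT^U}|\,dt\le C\lambda^{-1/2}+o(1),$$
with universal constants.

The difference in (ii) is therefore at most $C\lambda^{-1/2}+o(1)$. Let $\lambda\to\infty$. ∎

### Proof of Theorem 4

*Proof of (i).* We first show that, for each $k,\eta$ and $\delta>0$, there are $J$ and $c>0$ such that $\delta_{k,\eta}(P)\ge\delta$ implies $\max_{j\le J}V_j(P)\ge c$, in every dimension.

Otherwise, some sequence with $\delta_{k,\eta}\ge\delta$ has $V_j\to0$ for every $j$. A mixed moment of the $Z_{ij}$ is a contraction of tensors $M_j(P)$ along a multigraph without loops. By repeated use of the Cauchy–Schwarz inequality, this multilinear form is bounded by the product of the norms of its arguments. By (2), all mixed moments then approach their null values. The null arrays are uniformly sub-Gaussian, so the method of moments gives a common subsequential limit. After Gaussian smoothing, this contradicts $\delta_{k,\eta}\ge\delta$.

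Now let $(P_n)$ be separated, and let $\hat P_n$ be the empirical measure of the whole sample. The power against $\hat P_n$ of the optimal test for $P_n$ is a $V$-statistic with bounded kernel. So $\delta_{k,\eta}(\hat P_n)\ge\delta_{k,\eta}(P_n)-o_{\mathbb P}(1)$. Hence $\max_{j\le J}V_j(\hat P_n)\ge c$ with probability tending to one, for suitable $J$ and $c$.

The exponential dominates its Taylor polynomials of odd degree. For odd $J'\ge J$,
$$\frac1N\sum_{i<l}e^{uZ_{il}}\ge\sum_{j\le J'}\frac{u^j}{j!}\Big(m_j+V_j(\hat P_n)-\frac{d_n^{j/2}}{n-1}\Big).$$
The last terms tend to zero because $\log d_n=o(\log n)$. The tail $\sum_{j>J'}u^jm_j/j!$ is uniformly small for large $J'$. Thus the left side exceeds its null mean by a fixed amount, with probability tending to one. Its null variance is $O(1/N)$, and consistency follows.

*Proof of (ii).* Use Step 1 of the proof of Theorem 2 with a single negative block. Give it order $2r$, where $r=2A+3$, and constant amplitude $1/2$. Take a prime $p\in[d/4,d/2]$. Call the resulting law $P_d$. A collision has probability $p^{-r}$, so the sample contains none with probability tending to one. Let $\mathbb E^*$ denote expectation for a pair given no collision.

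The density of $P_d$ is the symmetrization of $\mathbb E_f\prod_x\{1+\cos(\arg G_x-2\pi f(x)/p)\}$. By Lemma 1(iv), every nonconstant term in its expansion involves the phases of more than $2r$ coordinates. So $P_d$ and $\nu$ agree on polynomials of degree at most $2r$.

Given a nonconstant $f-f'$, the variable $G\cdot G'/\sqrt d$ is a sum of independent subexponential terms of size $d^{-1/2}$. By (8), its variance is $1-\tau+O(d^{-1/2})$ and its mean is $\sqrt\tau\,V_p$, where
$$\tau=\frac{\pi^2p}{128\,d},\qquad V_p=\sqrt{2/p}\sum_x\cos\alpha_x=O(1).$$
The norms $\|G\|$ and $\|G'\|$ are independent of the directions. A Taylor expansion and Jensen's inequality therefore give, for some $c_0\in(0,1)$,
$$\mathbb E^*e^{vZ_{12}}\le\exp\{(1-c_0)v^2/2+C(1+v)\},\qquad0\le v\le\log d.$$

Katz (2013, Theorem 1.2) proved that, for fixed $r\ge4$ and $p\to\infty$, the unitarized Frobenius classes of the primitive even characters modulo $X^{r+1}$ over $\mathbb F_p$ equidistribute in $PU(r-1)$. For $p>r$, these characters correspond to the polynomials $f$ of degree $r$ with $f(0)=0$. The modulus of the trace is $p^{-1/2}|\sum_xe^{2\pi\mathrm if(x)/p}|$.

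The uniform constant term of $f-f'$ randomizes the phase of this sum. Hence $V_p$ converges in law to $V=\sqrt2\operatorname{Re}\operatorname{tr}U$, with $U$ Haar distributed on $U(r-1)$.

Schur–Weyl duality gives $\mathbb E|\operatorname{tr}U|^{2j}\le j!$, so $\mathbb EV^{2j}\le(2j-1)!!$. Since $V$ is symmetric and bounded, $\mathbb Ee^{vV}<e^{v^2/2}$ for all $v>0$. Along subsequences where $\tau$ converges, $Z_{12}$ converges in law to $\sqrt\tau\,V+\sqrt{1-\tau}\,\mathcal N(0,1)$. This limit is not standard normal, so $\liminf_d\delta_{2,1}(P_d)>0$.

Put $u=\kappa/\sqrt d$. By passing to subsequences, it suffices to treat three cases.

**Case $u\to u_0\in(0,\infty)$.** The average $N^{-1}\sum_{i<j}e^{uZ_{ij}}$ converges in probability to $e^{u_0^2/2}$ under $\nu$, and to a smaller constant under $P_d$. The power tends to zero.

**Case $u\to\infty$.** Let $\ell=\sqrt{2\log N}$, $v=\min(u,\ell)$, and $z=(1-c_0/4)v$. Under $\nu$, pairwise independence shows that at least $Ne^{-z^2/2-O(v)}$ inner products exceed $z$, with probability tending to one. Then
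$$\log\sum_{i<j}e^{uZ_{ij}}\ge\ell^2/2+uz-z^2/2-O(v).$$
Under $P_d$, Markov's inequality gives, with probability tending to one,
$$\log\sum_{i<j}e^{uZ_{ij}}\le\frac uv\log\sum_{i<j}e^{vZ_{ij}}\le\frac uv\big\{\ell^2/2+(1-c_0)v^2/2+O(v)\big\}.$$
The second bound is eventually below the first, both when $v=u$ and when $v=\ell$. The power again tends to zero.

**Case $u\to0$.** The test is based on $\sum Z_{ij}+\sum g(Z_{ij})$, where $g(z)=(e^{uz}-uz-\mathbb E_\nu e^{uZ_{12}})/u$.

Under both laws the kernel $Z_{12}$ is degenerate, with $\mathbb EZ_{12}^2=1$, $\mathbb EZ_{12}^4\le3$, and $\mathbb E(\mathbb E[Z_{13}Z_{23}\mid X_1,X_2])^2=1/d\to0$. These facts give the conditions of Hall (1984, Theorem 1), so $N^{-1/2}\sum Z_{ij}$ is asymptotically standard normal. Under $\nu$, $\sum g(Z_{ij})=o_{\mathbb P}(n)$. It remains to bound this sum above by $o_{\mathbb P}(n)$ under $P_d$.

Let $h=\mathbb E[g(Z_{12});\text{ no collision}\mid X_1,f_1]$, and expand it in powers of $Z_{12}$. Odd powers vanish by symmetry. For $1\le j\le r$, the agreement on polynomials gives
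$$\mathbb E[Z_{12}^{2j}-m_{2j};\text{ no collision}\mid X_1,f_1]=-\mathbb E[Z_{12}^{2j}-m_{2j};\text{ collision}\mid X_1,f_1].$$
The right side is $O(p^{-r}d^j)$. Its mean is at most $-cp^{-r}d^j$, because a constant difference $f-f'=b$ gives $\mathbb E[G\cdot G']=(\pi p/8)\cos(2\pi b/p)$.

The higher powers contribute $O(u^{2r+1})$ to $h$ in $L^2$. Put $\Lambda=p^{-r}\sum_{j=1}^ru^{2j-1}d^j\ge u^{2r-1}$. Then $\mathbb Eh\le-c\Lambda$ and $\|h\|_2\le C\Lambda$. The variance formula for $U$-statistics yields
$$\sum_{i<j}g(Z_{ij})\le-cn^2\Lambda+O_{\mathbb P}(n^{3/2}\Lambda+nu)\le o_{\mathbb P}(n).$$
The power is thus at most $\alpha+o(1)$.

Finally, if $\log d_n\ne o(\log n)$, then $n\le d_n^A$ along a subsequence, for some $A$. Use $P_{d_n}$ on this subsequence and a point mass elsewhere. This gives a separated sequence against which no choice of $(\kappa_n)$ is consistent. ∎

### Auxiliary lemmas

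Weil (1948) proved that every $f\in\mathbb F_p[X]$ with $1\le\deg f<p$ satisfies
$$\Big|\sum_{x\in\mathbb F_p}e^{2\pi\mathrm if(x)/p}\Big|\le(\deg f-1)\sqrt p.\tag{8}$$
A pair $(I,J)$ of disjoint subsets of $\mathbb F_p$ has *size* $|I|+|J|$ and defines the functional $f\mapsto\sum_If-\sum_Jf$. It is a *relation* for a space $\mathcal F$ if this functional vanishes on $\mathcal F$.

**Lemma 1 (Blocks of both signs).** Fix $k=2r\ge2$ and a sign $\pm$. For all large primes $p$, there are a set $\mathcal X\subset\mathbb F_p$ with $p-|\mathcal X|=O(1)$ and a linear space $\mathcal F$ of polynomials of degree at most $k+1$ with the following properties.

(i) A proportion at most $p^{-r}$ of $\mathcal F$ is constant.

(ii) For fixed $l$, each functional on $\mathcal F$ arises from $O(p^{(l-r)_+})$ pairs of size $l$ in $\mathcal X$. There is no relation in $\mathcal X$ of size $1,\dots,r$.

(iii) For $f$ uniform on the nonconstant elements of $\mathcal F$ and fixed $i\ge1$, put
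$$\beta(i)=p^{-i/2}\,\mathbb E\,e_i\big((\cos(2\pi f(x)/p))_{x\in\mathcal X}\big).$$
Then $\beta(i)=O(p^{-(k-i)_+/2})$ and $\pm\beta(k)\ge c>0$.

(iv) For the negative sign, $\mathcal X=\mathbb F_p$ and $\mathcal F$ consists of all polynomials of degree at most $r$. It has no relation of size $1,\dots,k$.

*Proof.* In both constructions, $\mathcal F$ contains $x,\dots,x^r$ up to additive constants. Given $|I|$ and $|J|$, the functional thus determines the differences of the first $r$ power sums of $I$ and $J$.

Fix $(l-r)_+$ of the points. If $(I,J)$ and $(I',J')$ are two choices for the rest, the multisets $I+J'$ and $I'+J$ have the same size, at most $r$, and the same first $r$ power sums. By Newton's identities they coincide. Disjointness then gives $I=I'$ and $J=J'$. This proves the count in (ii).

*Negative sign.* Take the space in (iv), which satisfies (i). A relation of size at most $k$ has $|I|=|J|\le r$ and equal power sums, so it is empty. The mean of $e_k$ over all of $\mathcal F$ is therefore zero. Removing the constants gives
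$$\beta(k)=-\frac{p^{-2r}}{1-p^{-r}}\binom pk2^{-k}\binom kr\le-c.$$

*Positive sign.* By the pigeonhole principle, some family $\mathcal I$ of at least $\binom p{2r}p^{-r}$ subsets of size $2r$ has common power sums $s_1,\dots,s_r$.

On each of these subsets, $e_{2r+1}=0$. By Newton's identities, this equation is affine in $s_{r+1},\dots,s_{2r+1}$. Its coefficients depend only on $s_1,\dots,s_r$, and that of $s_{2r+1}$ is nonzero. So some polynomial $f_*$ of degree $2r+1$ has the same sum over every $I\in\mathcal I$.

Subtract constants from $x,\dots,x^r,f_*$ so that their sums over these sets vanish, and let $\mathcal F$ be their span. It has dimension $r+1$, and its only constant element is zero.

There are $O(1)$ nonempty relations of size at most $r$. Delete one point of each to obtain $\mathcal X$. By the counting argument above, this destroys $O(p^{r-1})$ members of $\mathcal I$. Thus the number $n_k$ of relations of size $k$ is at least $cp^r$, and
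$$\beta(k)=p^{-r}\,\frac{2^{-k}n_k-p^{-r-1}\binom{|\mathcal X|}k}{1-p^{-r-1}}\ge c'.$$

*Upper bounds.* For nonconstant $f$, the first power sum of the cosines is $O(\sqrt p)$ by (8), and the others are at most $p$ in absolute value. Newton's identities give $\beta(i)=O(1)$.

Finally, by (i) and (ii),
$$\sum_{|I|+|J|=i}\Big|\mathbb E\exp\Big\{\frac{2\pi\mathrm i}p\Big(\sum_If-\sum_Jf\Big)\Big\}\Big|=O(p^{i-r}),\tag{9}$$
since a relation contributes one and every other pair contributes $O(p^{-r})$. Hence $\beta(i)=O(p^{(i-k)/2})$. ∎

**Lemma 2 (Blocks with noise).** In the setting of Lemma 1(iii), put $\alpha_x=2\pi f(x)/p$. Let the $b_x$ be independent, identically distributed complex variables, with each absolute moment bounded uniformly in $p$. Independently, let the $\omega_x$ be independent with density $(1+2t\cos\omega)/(2\pi)$. Suppose that $\max(t,p^{-1/2})\le\tau\le1$. For fixed $i\ge1$, define
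$$E_i=p^{-i/2}\,\mathbb E_f\,e_i\big((b_x\cos(\alpha_x+\omega_x))_{x\in\mathcal X}\big).$$
Then, for each fixed $s\ge2$:

(i) $\|E_i-(t\,\mathbb Eb_x)^i\beta(i)\|_{L^s}=O(\tau^{i-1}p^{-1/2}+p^{-k/4})$.

(ii) $\|E_i\|_{L^s}=O(p^{(i-k)/2})$.

*Proof.* Part (ii) follows by expanding the cosines and using (9).

For (i), write
$$b_x\cos(\alpha_x+\omega_x)=t\,\mathbb Eb_x\cos\alpha_x+e^{\mathrm i\alpha_x}\xi_x^++e^{-\mathrm i\alpha_x}\xi_x^-.$$
The $\xi_x^\pm$ are centered, have bounded moments, and are independent for different $x$.

Assign each $x$, independently and uniformly, to one of $i$ classes $C_1,\dots,C_i$. For any vector $y$,
$$e_i(y)=\frac{i^i}{i!}\,\mathbb E_C\prod_{j\le i}\sum_{x\in C_j}y_x .$$
Insert the three-term decomposition in each factor. The term with no $\xi$ gives $(t\,\mathbb Eb_x)^i\beta(i)$.

Consider a term in which $l\ge1$ factors carry a $\xi$. Given the classes, it is a multilinear form in independent centered variables. Its coefficients are
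$$p^{-i/2}(t\,\mathbb Eb_x)^{i-l}\,\mathbb E_f\big[\Gamma(f)\,e^{\mathrm i(\pm\alpha_{x_1}\pm\dots\pm\alpha_{x_l})}\big],$$
where $\Gamma(f)$ is the product of the sums $\sum_{x\in C_j}\cos\alpha_x$ over the other $i-l$ classes. By (8) and the independence of the assignments, $\mathbb E_C\mathbb E_f\Gamma^2=O(p^{i-l})$.

Iterating the Marcinkiewicz–Zygmund inequality bounds the $L^s$ norm of the form by a constant times the Euclidean norm of its coefficients. By Lemma 1(ii), each character of the group $\mathcal F$ occurs for $O(p^{(l-r)_+})$ tuples $(x_1,\dots,x_l)$. Apply Bessel's inequality to $\Gamma$, extended by zero on the constants, and average over the classes. The term has norm
$$O\big(\tau^{i-l}p^{-i/2}p^{(l-r)_+/2}p^{(i-l)/2}\big)=O\big(\tau^{i-l}p^{-\min(l,r)/2}\big).$$
Since $p^{-1/2}\le\tau\le1$, summing over the terms proves (i). ∎
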